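# A Short Proof Of Convergence For Monte Carlo Policy Iteration With Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based policy iteration often evaluates each policy from one trajectory and updates only the states on that trajectory. Winnicki and Srikant (2023a) proved that the first-visit form of this method converges almost surely to the optimal value function when policies are chosen with enough lookahead. We give a short, self-contained proof of their theorem, under a weaker condition on the lookahead. The proof tracks one quantity, the sum of the $q$-th powers of the errors for a large even $q$. Convexity gives this quantity a negative drift, however the visit probabilities depend on the past, and one supermartingale finishes the argument. The same calculation gives their asymptotic bound for linear function approximation.

## 1 INTRODUCTION

Game-playing programs such as that of Silver et al. (2017) choose moves by searching several steps ahead, play out a game, and learn from the positions that occurred. In the language of dynamic programming, this resembles policy iteration with lookahead and Monte Carlo evaluation. Such methods are hard to analyze because the value estimate determines the policy, which in turn determines how often each entry of the estimate is updated. Sutton and Barto (2018) and Tsitsiklis (2002) raised the question of convergence for trajectory-based updates, and Winnicki and Srikant (2023a) answered it for sufficiently deep lookahead. In this paper, we show that their theorem follows from a single drift inequality.

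### 1.1 Main Contributions

**A Direct Proof Of Convergence.** We prove Theorem 1 of Winnicki and Srikant (2023a) for the same algorithm, exploration and stepsizes. Appendices A and B contain the whole argument. It uses the contraction property of the Bellman operators and the convergence of nonnegative supermartingales. It needs no stochastic approximation theorem, auxiliary noise process, comparison sequence, or preliminary proof that the iterates stay bounded.

**Function Approximation.** Changing the potential so that it vanishes near the optimal value function gives Theorem 2 of the same paper. We do not revisit its finite-time bounds.

### 1.2 Related Works

The work of Tsitsiklis (2002) proves convergence without lookahead when all states are updated equally often. Other sufficient conditions appear in Wang et al. (2022) and Oliviers and Vinnicombe (2026a). Exploring starts alone do not suffice; see the counterexamples of Chen (2026) and Oliviers and Vinnicombe (2026b).

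The work of Efroni et al. (2019) studies rollouts that start from the values computed by the lookahead. The observation that deep lookahead makes the expected return contract toward the optimum, and that this handles trajectory-based updates, is taken from Winnicki and Srikant (2023a); see Winnicki and Srikant (2023b) for games. We obtain this contraction by applying to finite rollouts the classical argument that bounds the loss of a greedy policy (Singh and Yee, 1994; Bertsekas, 2019).

General convergence theorems for asynchronous iterations that contract in the maximum norm are given in Tsitsiklis (1994), Jaakkola et al. (1994), and Bertsekas and Tsitsiklis (1996). Lyapunov functions built from $\ell_q$ norms appear in Borkar and Soumyanath (1997) and Chen et al. (2020). The work closest to our technique is Lee and Na (2024), which uses a weighted sum of even powers for the differential equation associated with Q-learning. Its weights are the reciprocals of fixed update probabilities. In our setting those probabilities change with the policy, and the expected return can jump when the policy changes. We therefore drop the weights, let the exponent absorb the unequal probabilities, and work directly in discrete time. Our final step is the argument of Robbins and Siegmund (1971), which we write out.

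## 2 BACKGROUND ON REINFORCEMENT LEARNING

Fix a Markov decision process with a set $\mathcal S$ of $n$ states, finitely many actions, costs $g(i,u)\in[0,1]$, and discount factor $\alpha\in(0,1)$. A policy $\mu$ has expected cost vector $g_\mu$, transition matrix $P_\mu$, and value function $J^\mu$. The optimal value function is $J^*=\min_\mu J^\mu$. The Bellman operators are
$$T_\mu V=g_\mu+\alpha P_\mu V,\qquad TV=\min_\mu T_\mu V,$$
with minima taken componentwise. Throughout, $\|\cdot\|$ is the maximum norm. In this norm $T_\mu$ and $T$ are $\alpha$-contractions, with fixed points $J^\mu$ and $J^*$ respectively (Bertsekas and Tsitsiklis, 1996).

The only limit theorem we use is Doob's: *a nonnegative supermartingale converges almost surely to a finite limit* (Williams, 1991, Chapter 11).

## 3 CONVERGENCE OF FIRST-VISIT POLICY ITERATION WITH LOOKAHEAD

**Algorithm:** The method of Winnicki and Srikant (2023a) takes a fixed initial vector $V_0$, a lookahead depth $H\ge1$, a rollout length $m\ge1$, and deterministic stepsizes $\gamma_k\ge0$.

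> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> 1. Choose any policy $\mu_{k+1}$ with $T_{\mu_{k+1}}T^{H-1}V_k=T^HV_k$.
> 2. Simulate one trajectory under $\mu_{k+1}$, and let $\mathcal D_k$ be the set of visited states. The first visit to $i\in\mathcal D_k$ yields a return $(T^m_{\mu_{k+1}}T^{H-1}V_k)(i)+w_k(i)$.
> 3. For every state $i$, set
> $$V_{k+1}(i)=V_k(i)+\gamma_k\mathbf 1_{\{i\in\mathcal D_k\}}\big(T^m_{\mu_{k+1}}T^{H-1}V_k+w_k-V_k\big)(i).\tag{1}$$

Write $E_k$ for expectation conditional on the history up to and including the choice of $\mu_{k+1}$. Let $p_k(i)=E_k\mathbf 1_{\{i\in\mathcal D_k\}}$ be the probability of visiting $i$, and put $w_k(i)=0$ for $i\notin\mathcal D_k$. The original paper takes the noise to be unbiased and bounded. We need only that, for some constant $B$,
$$E_kw_k=0,\qquad \|w_k\|\le B(1+\|V_k\|).\tag{2}$$

First-visit returns satisfy (2). Suppose that $\mathcal D_k$ consists of the states $s_t$ visited up to a stopping time, possibly infinite, and that the simulation runs long enough to complete each return. If $i\in\mathcal D_k$ is first visited at time $\tau$, its return is
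$$\sum_{t=0}^{m-1}\alpha^t g\big(s_{\tau+t},\mu_{k+1}(s_{\tau+t})\big)+\alpha^m(T^{H-1}V_k)(s_{\tau+m}).$$
The event $\{i\in\mathcal D_k,\ \tau=t\}$ is determined at time $t$, so the Markov property gives $E_kw_k(i)=0$. The return and its mean are both at most $1/(1-\alpha)+\|V_k\|$ in absolute value, so $B=2/(1-\alpha)$ works.

**Assumption 1.**

- (a) Each trajectory starts from a fresh sample of a distribution $p$ with $p_{\min}:=\min_i p(i)>0$.
- (b) $\beta:=\dfrac{2\alpha^H}{1-\alpha}<1$.
- (c) $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

Parts (a) and (c) are those of the original theorem. We use (a) only through $p_k(i)\ge p_{\min}$. In place of (b), the original theorem requires
$$\alpha^{H-1}+2(1+\alpha^m)\frac{\alpha^{H-1}}{1-\alpha}<1.$$
The second term on the left already exceeds $\beta$, so the following result contains that theorem.

**Theorem 1.** *If Assumption 1 holds, then with probability one Algorithm 1 satisfies $V_k\to J^*$, and $\mu_k$ is optimal for all large $k$.*

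Appendix B gives the proof.

### 3.1 Proof Idea

Lookahead enters only through the following bound, proved in Appendix A.

**Lemma 1.** *If $T_\mu T^{H-1}V=T^HV$, then for every $m\ge1$,*
$$\|T_\mu^mT^{H-1}V-J^*\|\le\beta\|V-J^*\|.$$
*The same bound holds for $\|J^\mu-J^*\|$.*

Consider the potential $L_k=\sum_i(V_k(i)-J^*(i))^q$ with $q$ even. A visit to a state moves its error $x$, on average, toward the error $y$ of the expected return. By convexity, the first-order change in $x^q$ is at most $\gamma_k(y^q-x^q)$.

Every state is visited with probability at least $p_{\min}$, so the terms $-x^q$ together remove at least $\gamma_kp_{\min}L_k$. By Lemma 1, the terms $y^q$ together add at most $\gamma_kn\beta^qL_k$. The first-order drift is therefore negative as soon as
$$n\beta^q<p_{\min},$$
which holds for large $q$. The algorithm does not involve $q$, so we may take it as large as we like.

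### 3.2 Novelty of the Proof Technique

The original proof first bounds $J^{\mu}-T^{H-1}V$ by the Bellman residual, using monotonicity and telescoping sums. It transfers this bound to the $m$-step return and then converts the residual into a distance from $J^*$. Lemma 1 replaces these three stages with one scalar recursion.

The larger saving is in the stochastic part, where the original proof does the following:

1. It rescales by the visit probabilities to define a new noise sequence.
2. It builds an auxiliary process $Y_k$ from that noise and invokes the standard fact that $Y_k\to0$.
3. It subtracts $Y_k$ from the error and derives a maximum-norm recursion with random stepsizes.
4. It compares that recursion with a further sequence, started at a random time that depends on a tolerance $\varepsilon$, and lets $\varepsilon\to0$.

The usual proof of the fact in item 2 is itself a drift inequality for $Y_k(i)^2$, followed by supermartingale convergence. We make that computation once, on the actual error and with exponent $q$, and it proves the whole theorem.

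One could also shorten the original proof by citing a general result such as Proposition 4.4 of Bertsekas and Tsitsiklis (1996). This moves the work into the cited result, whose proof needs a boundedness theorem, auxiliary noise processes, and an induction over shrinking boxes. None of these is needed here.

## 4 EXTENSION TO LINEAR FUNCTION APPROXIMATION

Now let $V_k=\Phi\theta_k$ for a feature matrix $\Phi$ and a fixed $\theta_0$. The policy $\mu_{k+1}$ is chosen as before. A policy evaluation method returns a parameter $\theta^{\mu_{k+1}}$, and the update is
$$\theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\theta^{\mu_{k+1}}.$$
Put $G_k=E_k[\Phi\theta^{\mu_{k+1}}]$ and $w_k=\Phi\theta^{\mu_{k+1}}-G_k$. The proof of Theorem 2 in Winnicki and Srikant (2023a) takes this noise to be bounded. We again need only (2).

**Theorem 2.** *Assume (2) and Assumption 1(c). Suppose that constants $\kappa,\delta_{app}>0$ satisfy*
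$$\|G_k-T^{H-1}V_k\|\le\kappa\|T^{H-1}V_k-J^{\mu_{k+1}}\|+\delta_{app}\quad\text{for all }k,$$
*and that $b:=\alpha^{H-1}+2\kappa\alpha^{H-1}/(1-\alpha)<1$. Set $\rho=\delta_{app}/(1-b)$. Then, with probability one,*
$$\limsup_{k\to\infty}\|\Phi\theta_k-J^*\|\le\rho,\qquad\limsup_{k\to\infty}\|J^{\mu_k}-J^*\|\le\frac{2\alpha^H}{1-\alpha}\,\rho.$$

The first bound is the original one, and the second is smaller than the original by a factor $\alpha$.

### 4.1 Proof Idea

The part of the error that exceeds $\rho$ contracts by the factor $b$. We therefore replace $x^q$ with $\max(|x|-\rho,0)^q$, which is still convex, and repeat the drift calculation. Appendix C has the details.

## 5 CONCLUSION

Lookahead makes the expected return contract toward $J^*$. Raising the error to a high power strengthens this contraction until it outweighs any imbalance in the visit probabilities. Convergence of first-visit Monte Carlo policy iteration then follows from one supermartingale, and so does the error bound with feature vectors.

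## A PROOF OF LEMMA 1

Let $W=T^{H-1}V$ and $e_j=\|T_\mu^jW-J^*\|$, so that $e_0\le\alpha^{H-1}\|V-J^*\|$. Since $T_\mu W=TW$, we have $e_1\le\alpha e_0$. Hence
$$e_{j+1}\le\|T_\mu^{j+1}W-T_\mu W\|+e_1\le\alpha(e_j+e_0)+\alpha e_0.$$
By induction, $e_j\le 2\alpha e_0/(1-\alpha)\le\beta\|V-J^*\|$ for all $j\ge1$. Letting $j\to\infty$ gives the bound for $J^\mu$. ∎

## B PROOF OF THEOREM 1

Choose an even $q\ge2$ with $n\beta^q<p_{\min}$, and define
$$c=\tfrac12(p_{\min}-n\beta^q)>0,\qquad\Delta_k=V_k-J^*,\qquad L_k=\sum_i\Delta_k(i)^q\ \ge\ \|\Delta_k\|^q.$$
For each fixed $k$, induction on (1) and (2) shows that $L_k$ is a bounded random variable, so all expectations below exist.

*Step 1:* There are deterministic constants $C$ and $k_0$ such that
$$E_kL_{k+1}\le(1-c\gamma_k)L_k+C\gamma_k^2\qquad\text{for all }k\ge k_0.\tag{3}$$

*Proof of Step 1:* Fix $k$ and $i$, and write
$$x=\Delta_k(i),\qquad y=(T^m_{\mu_{k+1}}T^{H-1}V_k-J^*)(i),\qquad h=\mathbf 1_{\{i\in\mathcal D_k\}}(y-x)+w_k(i).$$
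Then $\Delta_{k+1}(i)=x+\gamma_kh$ and $E_kh=p_k(i)(y-x)$. Lemma 1 gives $|y|\le\beta\|\Delta_k\|$, so $y^q\le\beta^qL_k$.

By this bound on $y$ and (2), both $|x|$ and $|h|$ are at most a constant times $1+\|\Delta_k\|$. Also, the stepsizes are bounded and $(1+\|\Delta_k\|)^q\le2^q(1+L_k)$. The binomial theorem therefore gives a deterministic constant $C'$, independent of $k$ and $i$, with
$$(x+\gamma_kh)^q\le x^q+\gamma_k\,qx^{q-1}h+C'\gamma_k^2(1+L_k).\tag{4}$$

The convex function $t\mapsto t^q$ lies above its tangent at $x$, and $p_{\min}\le p_k(i)\le1$. Thus
$$E_k[qx^{q-1}h]=p_k(i)\,qx^{q-1}(y-x)\le p_k(i)(y^q-x^q)\le\beta^qL_k-p_{\min}x^q.\tag{5}$$

Apply $E_k$ to (4), insert (5), and sum over $i$. With $C=nC'$, this yields
$$E_kL_{k+1}\le(1-2c\gamma_k)L_k+C\gamma_k^2(1+L_k).$$
Since $\gamma_k\to0$, we have $C\gamma_k\le c$ from some index $k_0$ on, and (3) follows.

*Step 2:* $L_k\to0$ almost surely.

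*Proof of Step 2:* By (3),
$$Z_k=L_k+c\sum_{j=k_0}^{k-1}\gamma_jL_j+C\sum_{j\ge k}\gamma_j^2,\qquad k\ge k_0,$$
is a nonnegative supermartingale, so it converges almost surely to a finite limit. The middle term is nondecreasing and at most $Z_k$, so it converges too. The last term tends to zero. Hence $L_k$ converges and $\sum_j\gamma_jL_j<\infty$. Since $\sum_j\gamma_j=\infty$, the limit of $L_k$ is zero.

Step 2 says that $V_k\to J^*$ almost surely. Lemma 1 then gives $J^{\mu_k}\to J^*$. There are finitely many policies, so $\mu_k$ is optimal for all large $k$. ∎

## C PROOF OF THEOREM 2

Again let $\Delta_k=V_k-J^*$.

*Step 1:* $\|G_k-J^*\|-\rho\le b(\|\Delta_k\|-\rho)$.

*Proof of Step 1:* By Lemma 1 and the triangle inequality,
$$\|T^{H-1}V_k-J^{\mu_{k+1}}\|\le(\alpha^{H-1}+\beta)\|\Delta_k\|\le\frac{2\alpha^{H-1}}{1-\alpha}\|\Delta_k\|.$$
Combining this with the hypothesis on $G_k$ and with $\|T^{H-1}V_k-J^*\|\le\alpha^{H-1}\|\Delta_k\|$ gives $\|G_k-J^*\|\le b\|\Delta_k\|+\delta_{app}$. The claim follows because $\delta_{app}=(1-b)\rho$.

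*Step 2:* $\limsup_k\|\Delta_k\|\le\rho$ almost surely.

*Proof of Step 2:* Choose an even $q\ge4$ with $nb^q<1$, and put
$$\psi(t)=\max(|t|-\rho,0)^q,\qquad L_k=\sum_i\psi(\Delta_k(i)).$$
The function $\psi$ is convex and twice continuously differentiable, with $\psi''(t)\le q^2|t|^{q-2}$. Moreover, $\|\Delta_k\|\le\rho+L_k^{1/q}$.

Fix $i$ and write $x=\Delta_k(i)$, $y=(G_k-J^*)(i)$ and $h=y-x+w_k(i)$, so that $\Delta_{k+1}(i)=x+\gamma_kh$. By Step 1 and (2), $\psi(y)\le b^qL_k$, and both $|x|$ and $|h|$ are at most a constant times $1+L_k^{1/q}$. Taylor's theorem and convexity give the analogues of (4) and (5):
$$\psi(x+\gamma_kh)\le\psi(x)+\gamma_k\psi'(x)h+C'\gamma_k^2(1+L_k),$$
$$E_k[\psi'(x)h]=\psi'(x)(y-x)\le\psi(y)-\psi(x)\le b^qL_k-\psi(x).$$
Summing over $i$ as before yields (3) with $c=(1-nb^q)/2$. Step 2 of Appendix B then shows that $L_k\to0$ almost surely, which proves the claim.

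The bound on the policies follows from $\|J^{\mu_{k+1}}-J^*\|\le\beta\|\Delta_k\|$, given by Lemma 1. ∎
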